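# Polynomial Time Approximation Schemes for Fragile Minimum Constraint Satisfaction below the Dense Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation schemes for MIN kSAT, MIN Ek LIN2 and the other fragile minimum constraint satisfaction problems are known when each of the $n$ variables occurs in $\Omega(n^{k-1})$ constraints. For fixed arity and alphabet, we give two deterministic $(1+\varepsilon)$-approximation schemes for fragile problems that need far fewer constraints. The first needs only $\Omega(n^{\lfloor k/2\rfloor})$ occurrences of each variable, provided that any $\lfloor k/2\rfloor+1$ variables occur together $O(1)$ times. The second applies to every weighted fragile instance. It runs in time $2^{O(s/\varepsilon^2)}$ times a fixed polynomial, where $s$ is a spectral parameter of the underlying hypergraph, taken at accuracy $\Theta(\varepsilon^2)$. For fixed $\varepsilon$, this parameter is bounded on dense instances and on hypergraphs of bounded threshold rank. With high probability, it is also bounded on all subhypergraphs of a random hypergraph with $\Theta(n^{k/2}\log^3 n)$ edges that keep a constant fraction of the expected degree at every variable.

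## 1 Introduction

This paper asks how few constraints a minimum constraint satisfaction problem may have and still admit a polynomial time approximation scheme (PTAS). An instance of MIN kCSP consists of cost functions, each depending on $k$ out of $n$ variables, and we seek an assignment of least total cost. The optimum may be much smaller than the number $m$ of constraints, so an additive error $\varepsilon m$ gives no approximation ratio.

Additive schemes for instances with $\Omega(n^k)$ constraints go back to Arora, Karger and Karpinski [AKK95]. Bazgan and Karpinski [BK00] considered minimization on *dense* instances, where every variable occurs $\Omega(n^{k-1})$ times, and announced a PTAS for the whole class. In that generality the statement fails unless P = NP (see Section 2). The journal paper of Bazgan, Fernandez de la Vega and Karpinski [BFK03] proves it for MIN kSAT and for linear equations modulo 2. Karpinski and Schudy [KS09] extended it to all *fragile* constraints, those for which changing one variable of a zero-cost assignment always incurs a cost. Their scheme is randomized and takes time $O(n^k)+2^{O(1/\varepsilon^2)}$. Recent work treats some non-fragile constraints under the stronger assumption that every $k$-set carries a constraint [ALS25, CFLL26].

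For additive error, density has been weakened considerably. There are schemes for graphs of low threshold rank [BRS11, AHRS25], for high-dimensional expanders [AJT19], and for random hypergraphs with about $n^{k/2}$ edges and adversarial signs [dOT23, AMX26]. The closest multiplicative results concern arity two. On graphs of low threshold rank, Guruswami and Sinop [GS11] gave schemes for MIN UNCUT and graph partitioning. For Unique Games they obtained the ratio $1+(2+\varepsilon)/\lambda_r$, where $\lambda_r$ is the $r$-th smallest eigenvalue of the normalized Laplacian. To our knowledge, no PTAS was known for fragile problems of arity $k\ge3$ with $n^{k-\Omega(1)}$ constraints in any of the settings below.

We prove two theorems for fragile problems of fixed arity over a fixed alphabet. Each covers all the dense fragile instances.

The first (Theorem 5) has a purely combinatorial hypothesis. It lowers the required number of occurrences from $n^{k-1}$ to $n^{\lfloor k/2\rfloor}$, provided the occurrences are evenly spread. For example, MIN E3SAT has a PTAS when every variable occurs in $\Omega(n)$ clauses and any two variables share $O(1)$ clauses. Such instances have $\Theta(n^2)$ clauses, whereas dense ones have $\Theta(n^3)$.

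The second (Theorem 9) makes no assumption on degrees or weights. It gives a $(1+\varepsilon)$-approximation in time $2^{O(s/\varepsilon^2)}$ times a fixed polynomial. Here $s$ is the *sparsity index* of the hypergraph at accuracy $\Theta(\varepsilon^2)$, defined in Section 2. Theorem 14 bounds the index in three cases:

- dense instances;
- instances of low threshold rank, which for each fixed $\varepsilon$ include families of bounded degree;
- instances that are dense only relative to a random hypergraph with $\Theta(n^{k/2}\log^3 n)$ edges.

In the last case an adversary sees the random hypergraph and then chooses both the subhypergraph and the constraints. On dense instances themselves, our running times do not improve on the linear time of [KS09].

Section 2 contains the definitions and shows that some hypotheses of this kind are necessary. Section 3 proves four auxiliary lemmas. Section 4 gives the two schemes and the bounds on the index, and Section 5 concludes.

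## 2 Preliminaries

We fix the arity $k\ge2$, an alphabet $D$ of size $q\ge2$, and a number $\varphi\in(0,1]$. Unspecified constants depend only on these. Throughout, $0<\varepsilon\le1$.

MIN kCSP
**Input:** A set $V$ of $n$ variables, a family $E$ of $k$-subsets of $V$, positive integer weights $w_e$, and tables $f_e:D^e\to\{0,\dots,w_e\}$ for $e\in E$.
**Output:** An assignment $x\in D^V$ minimizing $F(x)=\sum_{e}f_e(x|_e)$.

Several $0/1$ constraints on the same set $e$ are added up, and $w_e$ is their number. We write $|I|$ for the bit length of an instance $I$, $x^*$ for an optimum assignment, and $opt=F(x^*)$. For $S\subseteq V$ let $d(S)=\sum_{e\supseteq S}w_e$. The *degree* of $v$ is $d_v=d(\{v\})$, and we assume it is positive.

**Fragility.** Let $c_{va}(x)$ be the total cost of the constraints containing $v$ after $x_v$ is reset to $a$. Thus $\sum_v c_{v,x_v}(x)=kF(x)$. An instance is *$\varphi$-fragile* if
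$$c_{va}(x)+c_{vb}(x)\ge\varphi d_v\qquad\text{for all }x,\ v\text{ and }a\ne b. \tag{1}$$
A $0/1$ constraint is *fragile* if no two of its zero-cost assignments differ in exactly one variable. Condition (1) holds as soon as a $\varphi$-fraction of the constraints at each variable are fragile. MIN EkSAT (minimizing the number of satisfied clauses), MIN Ek LIN2 and Unique Games are all 1-fragile.

**Density and spread.** An instance is *$\delta$-dense* if $d_v\ge\delta n^{k-1}\max_e w_e$ for all $v$. Put $h=\lfloor k/2\rfloor$ and $\Delta=\min_v d_v$. An instance is *$K$-spread* if
$$d(S)\le K\Delta/n^{h}\qquad\text{whenever }|S|=h+1 .$$
Summing over supersets gives
$$d(S)\le K\Delta/n^{|S|-1}\qquad\text{for }1\le|S|\le h+1. \tag{2}$$
A $\delta$-dense instance is $(1/\delta)$-spread. An instance with $\Delta=\Omega(n^h)$ and $d(S)=O(1)$ for all $|S|=h+1$ is $O(1)$-spread.

**Fractional assignments.** We identify assignments with $0/1$ vectors in $\mathbb R^{V\times D}$. Their convex hull $\mathcal P$ is a product of simplices. We extend $F$ multilinearly, so that $F(p)$ is the expected cost of the product distribution $p\in\mathcal P$. The method of conditional expectations rounds $p$ to an assignment of cost at most $F(p)$.

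For $a\in D^k$ and $e=\{v_1,\dots,v_k\}\in E$, put
$$A_a(v_1,\dots,v_k)=\frac{f_e(v_1\mapsto a_1,\dots,v_k\mapsto a_k)}{(k-1)!},\qquad W(v_1,\dots,v_k)=\frac{w_e}{(k-1)!}.$$
All other entries are zero. Then $0\le A_a\le W$, and the entries of $W$ with $v$ in a given position sum to $d_v$.

**Sparsity index.** On $\mathbb R^V$ we use the norm $\|\xi\|^2=\sum_v d_v\xi_v^2$, and on $\mathbb R^{V\times D}$ the norm $\|u\|^2=\sum_{v,a}d_vu_{va}^2$. Traces, eigenvalues and projections on these spaces refer to the corresponding inner products. In particular, a quadratic form $Q$ on $\mathbb R^V$ has trace $\sum_vQ(1_v)/d_v$. We write $|\cdot|$ for the unweighted Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

For a tensor $A$ on $V^k$ let
$$A(\xi,\xi',z)=\sum A(v_1,\dots,v_k)\,\xi_{v_1}\xi'_{v_2}z^3_{v_3}\cdots z^k_{v_k},$$
where $\xi,\xi'\in\mathbb R^V$ and $z^3,\dots,z^k\in\{\pm1\}^V$. Write $P\preceq P'$ if, on this domain, $P'-P$ is a sum of squares of linear forms in $(\xi,\xi')$ whose coefficients have degree at most $k-2$ in $z$. Let $\tau_\eta(A)$ be the least trace of a positive semidefinite form $Q$ on $\mathbb R^V\times\mathbb R^V$ such that
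$$A(\xi,\xi',z)\preceq\eta(\|\xi\|^2+\|\xi'\|^2)+Q(\xi,\xi').$$
The *sparsity index* at accuracy $\eta$ is
$$s_\eta=\inf\{\tau_\eta(H):H\ge W\text{ entrywise}\}.$$
It depends only on the weighted hypergraph and is nonincreasing in $\eta$. Substituting all-ones vectors shows that $s_\eta\ge1/4$ for $\eta\le1/4$. For $k=2$, taking $H=W$ shows that $s_\eta$ is at most the number of eigenvalues of the random walk with absolute value above $2\eta$.

**Remark.** Fragility cannot simply be dropped. Given an instance of MIN E2DNF on $x_1,\dots,x_n$, add variables $y_1,\dots,y_n$ and all conjunctions $x_i\wedge y_j$. The new instance is dense, and setting $y=0$ shows that the optimum is unchanged. Since MIN E2DNF contains the MAX SNP-hard problem MIN UNCUT [GVY96], its dense version has no PTAS unless P = NP (cf. [BFK03, KS09]).

A lower bound $n^{k-1-\gamma}$ on the degrees is not sufficient by itself either, for any fixed $\gamma>0$. Replace each variable of an arbitrary instance by $N=\lceil n^{k/\gamma}\rceil$ copies, and each constraint by its $N^k$ copies. The result meets this degree bound. Its assignments cost $N^kF(p)$, where $p$ records the averages over the copies, so it is as hard to approximate as the original.

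All convex programs below have bounded feasible regions and are needed only up to an additive error. We solve them by the ellipsoid method [GLS88].

## 3 Some useful lemmas

The first lemma shows that our results cover dense instances with constraints of size *at most* $k$, as considered in [BK00]. The padding is the one used in [KS09].

**Lemma 1** *Consider fragile constraints on at most $k$ variables each, with at most $b$ constraints on any set and at least $\delta n^{k-1}$ at every variable. If $n\ge Cb/\delta$, for a suitable constant $C$, we can construct in polynomial time a $\frac12$-fragile, $\Omega(\delta/b)$-dense instance of* MIN kCSP *with the same cost function up to scaling.*

**Proof:** Divide each constraint on $i<k$ variables equally among the $\binom{n-i}{k-i}$ sets of size $k$ containing its variables. Every $k$-set now has weight at most $2^kb$. The divided constraints contribute $O(bn^{k-2})$ to each degree. The original constraints of size $k$ contribute at least $\delta n^{k-1}-O(bn^{k-2})$, which is at least half of the degree. Finally, clear the denominators. □

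The next lemma is due to Wigderson and Xiao [WX08]. We include the short proof.

**Lemma 2** *Let $Y_1,\dots,Y_m$ be matrices of the same shape, with at most $N$ rows and columns and operator norm at most 1. Let $\bar Y$ be their mean and let $0<\theta\le1$. In time polynomial in the input length and $1/\theta$, we can find $T=O(\theta^{-2}\log 2N)$ indices with $\|\frac1T\sum_lY_{i_l}-\bar Y\|_{op}\le\theta$.*

**Proof:** Let $Z_i$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $(Y_i-\bar Y)/2$ and its transpose. Put $\lambda=\theta/4$. The mean of the matrices $e^{\lambda Z_i}$ has norm at most $1+\lambda^2$. By the Golden–Thompson inequality, for every symmetric $S$ some $i$ satisfies $\operatorname{tr}e^{S+\lambda Z_i}\le e^{\lambda^2}\operatorname{tr}e^S$. Choosing $T$ indices greedily gives $\lambda\|\sum_lZ_{i_l}\|_{op}\le\log 2N+\lambda^2T$. Take $T=\lceil2\lambda^{-2}\log 2N\rceil$, which leaves room for rounding errors. □

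The index is defined by a nonnegative tensor. We next show that it also controls all tensors dominated by $W$. The squaring in the proof comes from the local-to-global argument of [BRS11]; see also [dOT23, AHRS25].

**Lemma 3** *If $|A|\le W$ entrywise and $\beta>0$, then $\tau_\beta(A)\le s_{\beta^2}/\beta$.*

**Proof:** Take $H\ge W$ and a form $Q_0$ of trace $\sigma$ with $H\preceq\beta^2(\|\xi\|^2+\|\xi'\|^2)+Q_0$. Suppose that $\tau_\beta(A)>\sigma/\beta$.

Let $\omega_1,\dots,\omega_{2n}$ be the orthonormal coordinates $\sqrt{d_v}\xi_v$ and $\sqrt{d_v}\xi'_v$. We work in the space with basis $\omega_i\omega_jz^S$, where $i\le j$ and $z^S$ is a multilinear monomial of degree at most $2k-4$. The sums of squares form a closed cone in this space, because the trace of a Gram matrix equals the mean over $z$ of the trace of the form it represents. This cone is disjoint from the compact convex set
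$$\{\beta(\|\xi\|^2+\|\xi'\|^2)+Q-A:\ Q\text{ positive semidefinite},\ \operatorname{tr}Q\le\sigma/\beta\}.$$
Hence some linear functional $\Lambda$ is nonnegative on squares and negative on this set. Put $X_{ij}=\Lambda(\omega_i\omega_j)$ and $\Phi=\operatorname{tr}X$. Maximizing over $Q$ gives
$$\Lambda(A)>\beta\Phi+(\sigma/\beta)\|X\|_{op}. \tag{3}$$

Define a second functional on the basis by
$$\Lambda'(\omega_i\omega_jz^S)=\Lambda(\omega_i\omega_jz^S)^2/\sqrt{X_{ii}X_{jj}},$$
with $0/0=0$. The numerator vanishes whenever the denominator does, since the moment matrix of $\Lambda$ is positive semidefinite. The moment matrix of $\Lambda'$ is a symmetric diagonal rescaling of the entrywise square of that of $\Lambda$. So $\Lambda'$ is nonnegative on squares too.

The matrix $X'_{ij}=\Lambda'(\omega_i\omega_j)$ has trace $\Phi$. It is the entrywise product of $X$ with a positive semidefinite matrix whose diagonal entries are at most 1, so $\|X'\|_{op}\le\|X\|_{op}$. Therefore
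$$\Lambda'(H)\le\beta^2\Phi+\sigma\|X\|_{op}.$$

For $J=(v_1,\dots,v_k)$, let $m_J$ be the value of $\Lambda$ on $\xi_{v_1}\xi'_{v_2}z^3_{v_3}\cdots z^k_{v_k}$, and let $r_J=(\Lambda(\xi_{v_1}^2)\Lambda(\xi'^{\,2}_{v_2}))^{1/2}$. The value of $\Lambda'$ on the same monomial is $m_J^2/r_J$, and $\sum_JW(J)r_J\le\Phi/2$. Since $|m_J|\le\beta r_J+m_J^2/(4\beta r_J)$, we obtain
$$\Lambda(A)\le\sum_JW(J)|m_J|\le\frac{\beta\Phi}2+\frac{\Lambda'(H)}{4\beta}\le\frac{3\beta\Phi}4+\frac{\sigma}{4\beta}\|X\|_{op}.$$
This contradicts (3). □

The last lemma bounds the size of a set of $0/1$ vectors whose differences have large projections on one subspace. The bound does not depend on the number of different distance scales. We use Sudakov's inequality [V18, Section 7.4]: if $y_1,\dots,y_N$ are at pairwise distance at least $r$ and $g$ is a standard Gaussian vector, then $r\sqrt{\log N}=O(\mathbb E\max_i\langle g,y_i\rangle)$.

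**Lemma 4** *Let $\langle u,u'\rangle=\sum_id_iu_iu'_i$ with positive integers $d_i$, and let $\Pi$ be an orthogonal projection of rank $R$. Let $\gamma>0$, and let $\mathcal X$ be a set of $0/1$ vectors with $\|\Pi(x-x')\|\ge\gamma\|x-x'\|$ for all $x,x'\in\mathcal X$. Then $\log|\mathcal X|=O_\gamma(R)$.*

**Proof:** Write $\operatorname{vol}(U)=\sum_{i\in U}d_i$. Let $g$ be a standard Gaussian vector in the range of $\Pi$, and put $\ell_i=\mathbb Eg_i^2$. Then $\sum_id_i\ell_i=R$.

Put $\beta=\gamma^2/64$. For $m\ge0$, let $t_m$ be the least $t\ge0$ with $\operatorname{vol}\{i:\ell_i>t\}\le\beta4^m$, and let $U_m=\{i:\ell_i>t_m\}$. The sequence $t_m$ is nonincreasing and eventually zero. Moreover,
$$R=\int_0^\infty\operatorname{vol}\{i:\ell_i>t\}\,dt\ge\beta\sum_m4^m(t_m-t_{m+1})\ge\frac{3\beta}4\sum_m4^mt_m. \tag{4}$$

Consider a subset of $\mathcal X$ of diameter at most $2^m$. Let $\mathcal N$ be a maximal family in it with pairwise distances above $2^{m-2}$. The subset splits into $|\mathcal N|$ parts of diameter at most $2^{m-1}$, and we now bound $|\mathcal N|$.

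Fix $x_0\in\mathcal N$. For $x\in\mathcal N$, let $u_x$ be $x-x_0$ with the coordinates in $U_m$ set to zero. Erasing these coordinates changes a difference $x-x'$ by at most $\sqrt{\operatorname{vol}(U_m)}\le\gamma2^{m-3}$. So the points $\Pi u_x$ are at pairwise distance at least $\gamma2^{m-3}$.

Each $u_x$ has entries $0,\pm1$ and a support of volume at most $4^m$. By the inequalities of Hölder and Jensen,
$$\mathbb E\max_x\langle g,u_x\rangle\le2^{3m/2}\Big(3\sum_{i\notin U_m}d_i\ell_i^2\Big)^{1/4}\le2^{3m/2}\Big(3\beta\sum_{l\ge m}4^{l+1}t_l^2\Big)^{1/4}.$$
The second step groups the coordinates into the sets $U_{l+1}\setminus U_l$. Sudakov's inequality now gives
$$\log|\mathcal N|=O_\gamma\Big(2^m\sum_{l\ge m}2^lt_l\Big).$$

Split $\mathcal X$ repeatedly, from a large $m$ down to $m=0$. The final parts are single points. Summing over $m$ gives $\log|\mathcal X|=O_\gamma(\sum_l4^lt_l)$, which is $O_\gamma(R)$ by (4). □

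## 4 PTAS for fragile MIN kCSP below the dense regime

We treat spread instances first and then instances of small index. The last subsection bounds the index.

### 4.1 Spread instances

**Theorem 5** *A deterministic algorithm finds a $(1+\varepsilon)$-approximation for every $\varphi$-fragile $K$-spread instance in time $n^{\mathrm{poly}(K/\varepsilon)}|I|^{O(1)}$.*

On a dense instance, the local costs $c_{va}(x)$ can be estimated from the values of a small sample of variables. On a spread instance, such a sample may contain no constraint at all. We instead sample some of the local costs themselves and reconstruct the others by convex programming.

Put
$$\gamma=\frac{\varepsilon\varphi^2}{36k^3K},\qquad t=\Big\lceil\frac{8kK}{\varepsilon\gamma}\Big\rceil,\qquad\beta=\frac{\varepsilon\gamma}{2t}.$$
If $n<t$, use exhaustive search. Otherwise, compute the list $\mathcal G$ of Lemma 6 below. To assign $v$ *greedily from* a table $g$ means to choose a value $a$ minimizing $g_{va}$. We return the best assignment found by the following two algorithms.

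1. **First algorithm** (large optimum). Partition $V$ into blocks $V_1,\dots,V_t$ of size at most $2n/t$. For every sequence $(g^1,\dots,g^t)\in\mathcal G^t$, assign the variables of each $V_i$ greedily from $g^i$.

2. **Second algorithm** (small optimum). For every $g\in\mathcal G$, let $x$ be the greedy assignment from $g$. Output the greedy assignment from the table $c(x)$.

The blockwise argument follows [GGR98, MS08], and the two greedy passes follow [KS09]. The new ingredient is the list. The role of small nets of gradients is familiar from [E18]. Related matrix arguments appear in work on locally decodable codes, learning quantum states and Gaussian widths [KdW04, A07, BG20].

**Lemma 6** *For a $K$-spread instance and $0<\beta\le1$, we can compute in time $n^{\mathrm{poly}(K/\beta)}|I|^{O(1)}$ a list $\mathcal G$ of $n^{\mathrm{poly}(K/\beta)}$ tables with the following property. For every assignment $x$, some $g\in\mathcal G$ satisfies*
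$$\sum_{v,a}|g_{va}-c_{va}(x)|\le\beta\Delta n. \tag{5}$$

**Proof:** Let $h'=k-1-h$, so that $h'\le h$. Arrange the entries $A_{(a,b)}(v,J)$, for $J\in V^{k-1}$ and $b\in D^{k-1}$, in a matrix $M_{va}$ with rows indexed by $(V\times D)^h$ and columns by $(V\times D)^{h'}$. Then
$$c_{va}(x)=(x^{\otimes h})^{\mathsf T}M_{va}\,x^{\otimes h'}.$$
Put $\Gamma=q^kK$. By (2), the row sums of $M_{va}$ are at most $\Gamma\Delta/n^h$ and its column sums are at most $\Gamma\Delta/n^{h'}$. The operator norm is at most the geometric mean of these two bounds. Hence
$$N_{va}=n^{(k-1)/2}M_{va}/(\Gamma\Delta)$$
has operator norm at most 1. The matrix $X_x=n^{-(k-1)/2}x^{\otimes h}(x^{\otimes h'})^{\mathsf T}$ has nuclear norm 1, and $c_{va}(x)=\Gamma\Delta\langle N_{va},X_x\rangle$ for the Frobenius inner product.

Put $\lambda=\beta/(3q\Gamma)$. Apply Lemma 2 to the $nq$ matrices $N_{va}\otimes N_{va}$ with $\theta=\lambda^2$. This gives indices $i_1,\dots,i_T$ with $T=O(\lambda^{-4}\log n)$.

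Enumerate all sequences $y_1,\dots,y_T$ of multiples of $\lambda$ in $[-2,2]$. For each sequence, minimize $\max_l|\langle N_{i_l},X\rangle-y_l|$ to within $\lambda/2$ over matrices $X$ of nuclear norm at most 1. Add the table $g_{va}=\Gamma\Delta\langle N_{va},X\rangle$ to $\mathcal G$. There are $O(1/\lambda)^T=n^{\mathrm{poly}(K/\beta)}$ sequences.

Given $x$, take the sequence with $|y_l-\langle N_{i_l},X_x\rangle|\le\lambda/2$ for all $l$, and let $Y=X-X_x$. Then $|\langle N_{i_l},Y\rangle|\le2\lambda$. Also $\langle N,Y\rangle^2=\langle N\otimes N,Y\otimes Y\rangle$, and $Y\otimes Y$ has nuclear norm at most 4. Therefore
$$\frac1{nq}\sum_{v,a}\langle N_{va},Y\rangle^2\le\frac1T\sum_l\langle N_{i_l},Y\rangle^2+4\theta\le8\lambda^2.$$
By Cauchy–Schwarz, the left side of (5) is at most $3\lambda nq\Gamma\Delta=\beta\Delta n$. □

We need two elementary estimates. If assignments $x$ and $y$ differ exactly on $S$, then
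$$|c_{va}(x)-c_{va}(y)|\le K\Delta|S|/n, \tag{6}$$
$$F(y)-F(x)\le\sum_{v\in S}\big(c_{v,y_v}(x)-c_{v,x_v}(x)\big)+kK\Delta|S|^2/n. \tag{7}$$
Both follow from $d(\{u,v\})\le K\Delta/n$. In (7), the sum accounts exactly for the constraints that meet $S$ at most once. Any other constraint $e$ causes an error of at most $(k+1)w_e$.

**Lemma 7** *If $opt\ge\gamma\Delta n$, the first algorithm finds an assignment of cost at most $(1+\varepsilon)opt$.*

**Proof:** Put $x^0=x^*$. Given $x^{i-1}$, choose $g^i\in\mathcal G$ satisfying (5) for it. Obtain $x^i$ by reassigning $V_i$ greedily from $g^i$. By (5) and (7),
$$F(x^i)-F(x^{i-1})\le\beta\Delta n+4kK\Delta n/t^2.$$
The algorithm produces $x^t$, and $F(x^t)-opt\le(t\beta+4kK/t)\Delta n\le\varepsilon\gamma\Delta n$. □

**Lemma 8** *If $opt<\gamma\Delta n$, the second algorithm finds an assignment of cost at most $(1+\varepsilon)opt$.*

**Proof:** Write $c^*=c(x^*)$. Choose $g$ satisfying (5) for $x^*$, and let $x$ and $y$ be the results of the two greedy passes. If $x_v\ne x^*_v$, then (1) and the greedy choice give
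$$\varphi\Delta\le2c^*_{v,x^*_v}+\sum_a|g_{va}-c^*_{va}|.$$
Summing shows that $x$ and $x^*$ differ in at most $(2k\gamma+\beta)n/\varphi\le3k\gamma n/\varphi$ variables. By (6), every entry of $c(x)-c^*$ has absolute value at most $\zeta\Delta$, where
$$\zeta=3kK\gamma/\varphi=\varepsilon\varphi/(12k^2).$$

Let $S=\{v:y_v\ne x^*_v\}$. For $v\in S$ we have $c^*_{v,y_v}\le c^*_{v,x^*_v}+2\zeta\Delta$. Together with (1), this gives $c^*_{v,x^*_v}\ge\varphi\Delta/4$. Hence $\Delta|S|\le4k\,opt/\varphi$, and in particular $K|S|/n\le4\zeta/3$. Now (7) yields
$$F(y)-opt\le(2+4k/3)\,\zeta\Delta|S|\le12k^2\zeta\,opt/\varphi=\varepsilon\,opt.\qquad\square$$

Lemmas 6, 7 and 8 prove Theorem 5.

### 4.2 Instances of small sparsity index

**Theorem 9** *There are a constant $c>0$ and a deterministic algorithm that finds a $(1+\varepsilon)$-approximation for every $\varphi$-fragile instance in time*
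$$2^{O(s/\varepsilon^2)}|I|^{O(1)},\qquad\text{where }s=s_{c\varepsilon^2}.$$
*The algorithm is given only $I$ and $\varepsilon$.*

We show that $F$ is nearly convex outside a subspace of small dimension. We then enumerate that subspace and solve convex programs, as is done for quadratic objectives with additive error in [V92, AHRS25]. Two further steps give relative error. Fragility pays for the convexification, and Lemma 4 lets us refine the enumeration through all scales at bounded cost.

For $p\in\mathcal P$ define
$$\operatorname{var}(p)=\sum_vd_v-\|p\|^2=\mathbb E_{x\sim p}\|x-p\|^2.$$
This vanishes on assignments. Put
$$\kappa=2k/\varphi,\qquad\theta=1/(8192\kappa^2),\qquad\alpha=\varepsilon\theta/4.$$
Let $B:\mathbb R^{V\times D}\to\mathbb R^R$ be the map given by Lemma 10 below.

**Algorithm.** Start with $\rho=\sum_vd_v$ and with the list $\mathcal L$ containing only the uniform point of $\mathcal P$. Repeat the following round.

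1. Choose a rational $\mu$ between $\frac12\sqrt{\alpha\rho/R}$ and $\sqrt{\alpha\rho/R}$. For every $p_0\in\mathcal L$ and every $\nu\in\mathbb Z^R$ with $|\nu|_1\le2R$, put $y=Bp_0+\mu\nu$. Find $p\in\mathcal P$ minimizing
$$G(p)=F(p)-\frac\alpha2\operatorname{var}(p)+\frac12|Bp-y|^2$$
to within $\alpha\rho/2$.
2. Round each such $p$ to an assignment of cost at most $F(p)$, and record it.
3. If $\rho\le1$, stop and return the best recorded assignment.
4. Among the points $p$ found in this round with $F(p)\le4\theta\rho$, choose a maximal family with pairwise distances above $\sqrt\rho/4$. Make this family the new $\mathcal L$, and replace $\rho$ by $\rho/4$.

We write $F''_p(u)$ for the second derivative of $F$ at $p$ in direction $u$.

**Lemma 10** *Let $0<\alpha\le1$ and $\beta=\alpha/(16kq^k)$. In time polynomial in $|I|$ and $1/\alpha$, we can compute a linear map $B$ into $\mathbb R^R$, with $R=O(s_{\beta^2}/\alpha^2)$, such that for all $p\in\mathcal P$ and all $u$,*
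$$-F''_p(u)\le\alpha\|u\|^2+|Bu|^2,\qquad|Bu|_1\le\sqrt{\alpha R}\,\|u\|. \tag{8}$$
*In particular, $G$ is convex on $\mathcal P$.*

**Proof:** For $b\in D$, write $u_b\in\mathbb R^V$ for the corresponding part of $u$. The family $(A_a)$ is symmetric under simultaneous permutations of variables and values, so
$$F''_p(u)=(k-1)\sum_{a\in D^k}A_a(u_{a_1},u_{a_2},p_{a_3},\dots,p_{a_k}). \tag{9}$$

Each $\tau_\beta(-A_a)$ is the value of a semidefinite program of size $n^{O(k)}$. It is at most $n$, since $-A_a\preceq\frac12(\|\xi\|^2+\|\xi'\|^2)$. The Gram matrix of the certificate has trace $2n\beta+\operatorname{tr}Q$, so we may restrict the program to a polynomially bounded region.

Solve it with its equations relaxed by a sufficiently small inverse polynomial tolerance. By Lemma 3 we obtain a positive semidefinite $Q_a$, of trace at most $s_{\beta^2}/\beta+1$, such that
$$-A_a(\xi,\xi',z)\le2\beta(\|\xi\|^2+\|\xi'\|^2)+Q_a(\xi,\xi')$$
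for all sign vectors $z$. The extra $\beta$ absorbs the tolerance. By multilinearity, the inequality holds for all $z$ with entries in $[-1,1]$.

Substituting in (9) gives $-F''_p(u)\le\frac\alpha4\|u\|^2+Q(u)$, where $Q(u)=(k-1)\sum_aQ_a(u_{a_1},u_{a_2})$. This form has trace at most $2(k-1)\sum_a\operatorname{tr}Q_a=O(s_{\beta^2}/\alpha)$.

Put $R=\max\{1,\lceil2\operatorname{tr}Q/\alpha\rceil\}$. At most $R$ eigenvalues $\lambda_i$ of $Q$ exceed $\alpha/2$. Let $\psi_i$ be corresponding orthonormal eigenvectors. Define the coordinates of $Bu$ to be $\sqrt{\lambda_i}\langle\psi_i,u\rangle$, padded with zeros. Then $Q(u)\le\frac\alpha2\|u\|^2+|Bu|^2$ and $|Bu|_1\le\sqrt{\operatorname{tr}Q}\,\|u\|$. Both inequalities in (8) follow, with enough slack to replace $B$ by a rational approximation. □

We take $c=(\theta/(64kq^k))^2$. With our choice of $\alpha$ we then have $\beta^2=c\varepsilon^2$ and $R=O(s/\varepsilon^2)$.

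**Lemma 11** *Every $p\in\mathcal P$ satisfies $\operatorname{var}(p)\le\kappa F(p)$. Moreover, suppose that $-F''_p(u)\le\|u\|^2/\kappa+Q(u)$ for all $p\in\mathcal P$ and all $u$, where $Q$ is a quadratic form. Then for all $p,p'\in\mathcal P$,*
$$\|p-p'\|^2\le\kappa\big(4F(p)+4F(p')+Q(p-p')\big). \tag{10}$$

**Proof:** Draw $x$ from $p$, and draw a second value for $v$ independently. The two values differ with probability $1-\sum_ap_{va}^2$. By (1),
$$2\,\mathbb E\,c_{v,x_v}(x)\ge\varphi d_v\Big(1-\sum_ap_{va}^2\Big).$$
Summing over $v$ proves the first claim.

Let $u=p-p'$ and $\bar p=(p+p')/2$. Then $\operatorname{var}(\bar p)\ge\|u\|^2/4$. The hypothesis on $F''$ gives
$$F(\bar p)\le\tfrac12(F(p)+F(p'))+\tfrac18\big(\|u\|^2/\kappa+Q(u)\big).$$
Combining these with $\operatorname{var}(\bar p)\le\kappa F(\bar p)$ yields (10). □

**Lemma 12** *The algorithm returns an assignment of cost at most $(1+\varepsilon)opt$.*

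**Proof:** Suppose that at the start of a round some $p_0\in\mathcal L$ satisfies $\|p_0-x^*\|^2\le\rho$. This holds in the first round.

By (8), $|B(x^*-p_0)|_1\le2R\mu$. Rounding the coordinates of $B(x^*-p_0)/\mu$ towards zero therefore gives one of the enumerated vectors $\nu$. For this vector, $|Bx^*-y|^2\le R\mu^2\le\alpha\rho$.

Put $\Theta=opt+\alpha\rho$. The point $p$ computed for this $\nu$ satisfies
$$(1-\alpha\kappa/2)F(p)+\tfrac12|Bp-y|^2\le G(p)\le G(x^*)+\alpha\rho/2\le\Theta,$$
where the first inequality uses Lemma 11. Hence $F(p)\le(1+\varepsilon/4)\Theta$ and $|B(p-x^*)|^2\le4\Theta+2\alpha\rho\le6\Theta$. By (10), $\|p-x^*\|^2\le18\kappa\Theta$.

If $opt\ge\theta\rho$, then $\Theta\le(1+\varepsilon/4)opt$. Step 2 records an assignment of cost at most $(1+\varepsilon)opt$, and we are done.

If $opt<\theta\rho$, then $\Theta\le2\theta\rho$. So $F(p)\le4\theta\rho$ and $\|p-x^*\|^2\le36\kappa\theta\rho\le\rho/16$. In the last round this gives $F(p)<1$, and step 2 records an assignment of cost zero. In any earlier round, step 4 keeps a point within $\sqrt\rho/4$ of $p$, and hence within $\sqrt\rho/2$ of $x^*$. Our supposition then holds in the next round. □

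**Lemma 13** *In every round, $|\mathcal L|\le2^{O(s)}$.*

**Proof:** Apply Lemma 10 with the constant $\alpha_0=1/(2\kappa)$ in place of $\alpha$. Let $\Pi$ project onto the orthogonal complement of the kernel of the resulting map. Since $\alpha\le\alpha_0$ and the index is monotone, $\Pi$ has rank $O(s)$.

Cauchy–Schwarz gives $|A_a(\xi,\xi',z)|\le\|\xi\|\|\xi'\|$ for $z$ with entries in $[-1,1]$. By (9), the bilinear form associated with $F''_p$ thus has norm at most a constant $C$. Write $u=u_0+\Pi u$ and apply (8) to $u_0$. For a constant $C_1$, we get
$$-F''_p(u)\le\alpha_0\|u_0\|^2+2C\|u_0\|\|\Pi u\|+C\|\Pi u\|^2\le\|u\|^2/\kappa+C_1\|\Pi u\|^2.$$

Consider the family chosen in step 4. For each of its points $p$, averaging over $x\sim p$ gives an assignment $x_p$ with
$$F(x_p)+\|x_p-p\|^2\le(1+\kappa)F(p)\le\rho/(1024\kappa).$$
For distinct points $p,p'$ of the family, the difference $u=x_p-x_{p'}$ therefore satisfies $\|u\|>\sqrt\rho/8$. By (10),
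$$\|u\|^2\le\rho/128+\kappa C_1\|\Pi u\|^2\le\tfrac12\|u\|^2+\kappa C_1\|\Pi u\|^2.$$
Lemma 4 applies to the assignments $x_p$ with $\gamma=(2\kappa C_1)^{-1/2}$. □

There are $O(\log\sum_vd_v)$ rounds. Each round solves at most $|\mathcal L|\cdot2^R\binom{3R}{R}=2^{O(s/\varepsilon^2)}$ convex programs. This completes the proof of Theorem 9.

### 4.3 Dense, expanding and semirandom instances

The *down-up walk* of a weighted $k$-uniform hypergraph moves from a vertex $v$ as follows. It chooses an edge $e\ni v$ with probability proportional to its weight. It then chooses $v'$ with probability proportional to the weight of $(e\setminus\{v\})\cup\{v'\}$. For graphs, this is the two-step random walk. The number of its eigenvalues above a given threshold is the *threshold rank* used below.

**Theorem 14** *The sparsity index satisfies the following bounds.*

1. *If all weights are at most $b$, then $s_0\le bn^{k-2}\sum_v1/d_v$. In particular, $s_0\le1/\delta$ for a $\delta$-dense instance.*
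2. *Let $\mathcal H$ be a weighted hypergraph on $V$ in which each $e\in E$ has weight at least $w_e$ and each $v$ has degree at most $d_v/\delta$. If $\eta>0$ and its down-up walk has $r$ eigenvalues above $4\delta^2\eta^2$, then $s_\eta\le r/(4\delta^2\eta)$.*
3. *Let $\mathcal H$ contain each $k$-set independently with probability $\pi\ge n^{-k/2}\log^3n$, and fix $b,\delta,\eta>0$. With probability $1-o(1)$, every instance with $E\subseteq\mathcal H$, weights at most $b$ and degrees at least $\delta\pi n^{k-1}$ has $s_\eta\le k!\,b/\delta$.*

By Theorem 9, $\varphi$-fragile instances in case 2 can be approximated within $1+\varepsilon$ in time $2^{O(r/(\delta^2\varepsilon^4))}|I|^{O(1)}$, where $r$ counts the eigenvalues above $4c^2\delta^2\varepsilon^4$. In case 3 the time is $2^{O(b/(\delta\varepsilon^2))}|I|^{O(1)}$. The algorithm is not given $\mathcal H$ in either case.

On two-sided high-dimensional expanders, the second eigenvalue of the down-up walk tends to zero with the expansion parameter [AJT19, DD19]. Such expanders exist with bounded degree for every positive value of that parameter [DK17]. So for each fixed $\varepsilon$, case 2 includes families with $O(n)$ constraints.

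**Proof of part 1:** Let $\mathbf 1$ be the all-ones tensor. For each monomial $z^J=z^3_{v_3}\cdots z^k_{v_k}$, the expression $\frac12(\sum_v\xi_v-z^J\sum_v\xi'_v)^2$ is an admissible square. Summing these gives
$$\mathbf 1(\xi,\xi',z)\preceq\frac{n^{k-2}}2\Big(\big(\sum_v\xi_v\big)^2+\big(\sum_v\xi'_v\big)^2\Big). \tag{11}$$
The right side has trace $n^{k-2}\sum_v1/d_v$. Take $H=b\mathbf 1$. □

**Proof of part 2:** Let $H$ be the weight tensor of $\mathcal H$, let $\|\cdot\|_H$ be its degree norm, and let $M$ be its down-up walk. For $J=(v_2,\dots,v_k)$, put $d_J=\sum_vH(v,J)$. When $d_J>0$, put $m_J=\sum_vH(v,J)\xi_v/d_J$. Then $\sum_Jd_Jm_J^2=\langle\xi,M\xi\rangle_H$.

With $\eta'=\delta\eta$, completing one square for each $J$ gives
$$H(\xi,\xi',z)=\sum_Jd_Jm_J\,\xi'_{v_2}z^3_{v_3}\cdots z^k_{v_k}\preceq\eta'\|\xi'\|_H^2+\frac{\langle\xi,M\xi\rangle_H}{4\eta'}.$$
The eigenvalues of $M$ lie in $[0,1]$. So the last term is at most $\eta'\|\xi\|_H^2+\|\Pi\xi\|_H^2/(4\eta')$, where $\Pi$ projects onto the top $r$ eigenvectors of $M$. Finally, $\|\cdot\|_H^2\le\|\cdot\|^2/\delta$, and passing to the norm of the instance multiplies traces by at most $1/\delta$. □

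For part 3 we use the Cauchy–Schwarz rearrangement known from the refutation of random formulas [AOW15]. We also use the following inequality [T16]. For independent centered symmetric random matrices $Z_v$ of order $N\ge2$,
$$\mathbb E\Big\|\sum_vZ_v\Big\|_{op}=O\Big(\sqrt{\log N}\,\Big\|\sum_v\mathbb EZ_v^2\Big\|_{op}^{1/2}+\log N\,\big(\mathbb E\max_v\|Z_v\|_{op}^2\big)^{1/2}\Big). \tag{12}$$

**Proof of part 3:** Let $G$ be a $0/1$ tensor on $V^k$ with independent entries of mean $\pi_0$, where $1-(1-\pi_0)^{k!}=\pi$. Then $\pi/k!\le\pi_0\le\pi$. We may take $\mathcal H$ to consist of the $k$-sets having some ordering on which $G$ equals 1. Put
$$Y=G-\pi_0\mathbf 1,\qquad L=\pi_0n^{k/2},\qquad\Delta_0=\pi_0n^{k-1},\qquad\zeta=(\log n)^{-1/4}.$$
We claim that with probability $1-o(1)$,
$$Y(\xi,\xi',z)\preceq\zeta\Delta_0(|\xi|^2+|\xi'|^2). \tag{13}$$

Let $h'=k-1-h$. Arrange the entries of $Y$ with second index $v$ in an $n^h\times n^{h'}$ matrix $Y_v$, so that $Y(\xi,\xi',z)=\sum_v\xi'_v\,y_1^{\mathsf T}Y_vy_2$. Here
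$$y_1=\xi\otimes z^3\otimes\cdots\otimes z^{h+1},\qquad y_2=z^{h+2}\otimes\cdots\otimes z^k.$$
Define the symmetric matrix $Z_v$ as follows. In row $(i,j')$ and column $(i',j)$ it has entry $Y_v(i,j)Y_v(i',j')$, except that its diagonal is zero. With $y=y_1\otimes y_2$, we have
$$\sum_v(y_1^{\mathsf T}Y_vy_2)^2=y^{\mathsf T}\Big(\sum_vZ_v\Big)y+\sum_u\xi_u^2\sum_{J\in V^{k-1}}Y(u,J)^2. \tag{14}$$

The matrices $Z_v$ are independent and centered. A term in an entry of $\mathbb EZ_v^2$ is nonzero only if its four factors coincide in pairs. Since the diagonal of $Z_v$ is zero, this happens only on the diagonal of $\mathbb EZ_v^2$. The entries there are at most $\pi_0^2n^{k-1}$. Thus $\|\sum_v\mathbb EZ_v^2\|_{op}\le L^2$.

Before its diagonal is removed, $Z_v$ is a column permutation of $Y_v\otimes Y_v^{\mathsf T}$. So $\|Z_v\|_{op}\le\|Y_v\|_{op}^2+1$. By Chernoff's bound, with probability at least $1-n^{-10k}$, all absolute row sums of all $Y_v$ are $O(\pi_0n^{h'}+\log n)$ and all absolute column sums are $O(\pi_0n^h+\log n)$. On this event,
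$$\max_v\|Z_v\|_{op}=O(L^2/n+L\log n).$$
Outside it, the maximum is $O(n^k)$. Since $L\ge(\log^3n)/k!$, inequality (12) gives $\mathbb E\|\sum_vZ_v\|_{op}=O(L^2/\log n)$. By Markov's inequality, this norm is at most $\zeta^2L^2$ with probability $1-o(1)$.

By Chernoff's bound again, with probability $1-o(1)$ every inner sum in the last term of (14) is $O(\Delta_0)\le\zeta^2\Delta_0^2$. We also have $|y|^2=n^{k-2}|\xi|^2$ and $L^2n^{k-2}=\Delta_0^2$. The coordinates of $y$ are linear in $\xi$ and have degree $k-2$ in $z$. Hence
$$\sum_v(y_1^{\mathsf T}Y_vy_2)^2\preceq2\zeta^2\Delta_0^2|\xi|^2.$$
Completing one square for each $v$ gives
$$Y(\xi,\xi',z)\preceq\zeta\Delta_0|\xi'|^2+\frac1{4\zeta\Delta_0}\sum_v(y_1^{\mathsf T}Y_vy_2)^2,$$
and (13) follows.

Each of the $k!$ tensors obtained by permuting the indices of $G$ has the same distribution as $G$. So with probability $1-o(1)$, the bound (13) holds for all of them. Let $H$ be $b$ times their sum. Every instance in the statement has $W\le H$ and $d_v\ge\delta\Delta_0$. By (11) and (13),
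$$H\preceq\frac{k!\,b\,\zeta}\delta(\|\xi\|^2+\|\xi'\|^2)+Q,\qquad\operatorname{tr}Q\le k!\,b\,\pi_0n^{k-2}\sum_v\frac1{d_v}\le\frac{k!\,b}\delta.$$
For large $n$, the first coefficient is at most $\eta$. □

## 5 Conclusions

For fragile problems of fixed arity and alphabet, a PTAS does not require $\Theta(n^k)$ constraints. On spread instances, $\Theta(n^{\lfloor k/2\rfloor+1})$ constraints suffice. Inside a random hypergraph, $\Theta(n^{k/2}\log^3n)$ suffice under the degree condition of Theorem 14. This applies in particular to MIN EkSAT and MIN Ek LIN2, the nearest codeword problem with $k$ variables per equation.

We do not prove that either count is optimal. The second matches, up to the logarithmic factor, the count at which [dOT23] obtains additive approximations. It would be interesting to remove that factor. Another question is whether the running time in Theorem 5 can be reduced to $f(K,\varepsilon)|I|^{O(1)}$.
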